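# Consistency of the Harmonic Solution on Coarsely Quantized Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Online semi-supervised learners save memory by collapsing a stream into weighted centroids and computing the harmonic solution on their graph. Existing guarantees need the quantization radius $R$ to be negligible compared with the kernel bandwidth $\sigma$. We ask what happens when $R/\sigma$ stays fixed. For i.i.d. data on a manifold, greedily chosen centroids, and the Gaussian kernel, we prove that the quantization error vanishes *at every ratio $R/\sigma$*, even when the density is not uniform. The only lasting effect of quantization is to rescale the regularizer by a universal constant. For arbitrary quantizers, we prove that the limiting mean squared error is $O((R/\sigma)^4)$, and that a reordering of the same examples attains this bound. An asymptotically optimal $k$-means quantizer can be inconsistent where the greedy one is consistent. As a by-product, an unweighted graph of bounded degree recovers the Laplace–Beltrami spectrum from samples of unknown density.

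## 1 INTRODUCTION

Graph-based semi-supervised learning infers missing labels from the geometry of unlabeled data. Its standard tool is the harmonic solution (HS) on a similarity graph (Zhu, Ghahramani, & Lafferty, 2003). On a stream, this graph soon outgrows the memory. Valko, Kveton, Huang, and Ting (2010) therefore keep only $k$ centroids, chosen by incremental $k$-centers, and count the examples that each one represents. They bound the resulting error through the quantization radius $R$ and the Lipschitz constant of the similarity function.

In this paper we ask whether $R$ must be small compared with the bandwidth $\sigma$ of that function. On $d$-dimensional data there are about $R^{-d}$ centroids, each with about $(\sigma/R)^d$ significant neighbors. So the ratio $\kappa=R/\sigma$ governs both memory and sparsity. When $\kappa$ is fixed, typical edge weights are wrong by a constant factor, and there is no evident reason for the HS to survive.

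Later analyses also need $\kappa\to0$. Burago, Ivanov, and Kurylev (2014) study essentially the same vertex-weighted graph on an arbitrary net, and their energy estimates have a relative error of order $\kappa$. García Trillos, Gerlach, Hein, and Slepčev (2020) extend this method to random samples, again with growing degrees. At bounded degree, Fujiwara (1995) and Mantuano (2005) recover the spectrum of a manifold from its nets only up to constant factors.

Exact limits at bounded degree are the subject of stochastic homogenization. Armstrong and Venkatraman (2023) obtain quantitative results for Poisson clouds of constant intensity in Euclidean space. The work closest to ours is that of Gloria and Penrose (2013). Building on Alicandro, Cicalese, and Gloria (2011), they show that networks on the *random parking* process have isotropic limits, a fact that Ruf (2019) uses for image segmentation. These results concern stationary points in flat space. The limiting energy carries an unknown factor that depends on the local arrangement of the points. For nonuniform data, this factor can vary from place to place and so change the HS.

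Our main observation is that greedy quantization avoids this problem. The density determines how fast the centroids near a point appear, but not their final arrangement. It enters only through the multiplicities, and there it enters correctly. The unknown factor is thus the same everywhere and cancels. This gives consistency at fixed $\kappa$. We also show that the error of order $\kappa$ cancels for *every* quantizer. This improves the mean squared error $O(\kappa^2)$, which a direct comparison of energies yields, to the optimal $O(\kappa^4)$.

Section 2 sets up the problem, and Section 3 identifies the local structure of the centroids. Section 4 proves the guarantees, and Section 5 gives counterexamples.

We write $\mathbf x_t$ for the $t$-th example and $|\cdot|$ for the Euclidean norm or volume. The set $B(x,r)$ consists of the points of the manifold at Euclidean distance less than $r$ from $x$, and $B_r$ is the centered open ball in $\mathbb R^d$. Positive constants $c,C$ do not depend on the number of examples $n$.

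## 2 QUANTIZED HARMONIC SOLUTION

Let $\mathcal M\subset\mathbb R^b$ be a smooth, compact, connected $d$-dimensional manifold without boundary. The examples are i.i.d. with a density $\rho$ that is bounded, bounded away from zero, and continuous almost everywhere. The similarity of $x$ and $y$ is $\eta(|x-y|/\sigma)$, where $\eta$ is nonincreasing and $0\le\eta(s)\le Ce^{-s}$. We take limits with
$$\sigma\to0,\qquad n\sigma^d/\log n\to\infty,\qquad R=\kappa\sigma,\quad\kappa\text{ fixed}.$$
The second condition is the usual one for the full graph. To keep adjacent centroids connected, we assume that there are $r_1>r_0>\kappa$ with $\eta(2r_1)>0$. The Gaussian kernel $\eta(s)=e^{-s^2/2}$ satisfies this for every $\kappa$.

With finitely many labels, the HS degenerates as $n$ grows (Nadler, Srebro, & Zhou, 2009). We therefore give the label $\pm1$ to the vertices in $\Omega_\pm$, two nonempty open sets with smooth boundaries and disjoint closures.

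Let $\tilde W$ be the similarity matrix of the centroids, $V$ the diagonal matrix of their multiplicities $v_{\mathbf c}$, and $L^{\rm q}$ the Laplacian of $W^{\rm q}=V\tilde WV$. The quantized HS of Valko et al. minimizes $\ell^{\mathsf T}(L^{\rm q}+\gamma_gV)\ell$ subject to the labels. For a measure $\nu$, define
$$\mathcal E(f;U)=\sigma^{-d-2}\iint_{U\times U}\eta\Big(\frac{|x-y|}{\sigma}\Big)\big(f(y)-f(x)\big)^2\,d\nu(x)\,d\nu(y)$$
and $\mathcal E(f)=\mathcal E(f;\mathcal M)$. With $\gamma_g=\gamma n\sigma^{d+2}/2$ for a fixed $\gamma\ge0$, the problem becomes
$$\min_f\ \mathcal E(f)+\gamma\int f^2d\nu\qquad\text{s.t. } f=\pm1\text{ on }\Omega_\pm. \tag{1}$$
The quantized graph has $\nu=\nu^{\rm q}=\frac1n\sum_{\mathbf c}v_{\mathbf c}\delta_{\mathbf c}$. The full graph has $\nu=\nu^{\rm o}=\frac1n\sum_t\delta_{\mathbf x_t}$. Components without labels get the value 0, so all values lie in $[-1,1]$.

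We call $\nu$ *regular* if $c\sigma^d\le\nu(B(x,r_0\sigma))\le C\sigma^d$ for all $x$. Fix $r>0$. By the Chernoff bound on a net, with probability tending to one all balls of radius $r\sigma$ contain $\Theta(n\sigma^d)$ examples. Taking $r=r_0\pm\kappa$ shows that any quantizer that moves examples by at most $R$ gives a regular measure with probability tending to one. This measure also converges weakly to $\rho\,dx$ in probability.

To compare functions on different graphs, fix a Lipschitz $\psi:[0,\infty)\to[0,1]$ that equals 1 on $[0,r_0]$ and 0 on $[r_1,\infty)$. Set
$$If(x)=\frac{\int\psi(|x-y|/\sigma)f(y)\,d\nu(y)}{\int\psi(|x-y|/\sigma)\,d\nu(y)}.$$
We use the same definitions on $\mathbb R^d$, with $\sigma=1$.

**Lemma 1.** *Let $\nu$ be regular, and let $U'$ be the $r_1\sigma$-neighborhood of $U$. Then*
$$\int_U\Big(|\nabla If(x)|^2+\sigma^{-d-2}\int_{B(x,r_1\sigma)}(f-If(x))^2d\nu\Big)dx\le C\,\mathcal E(f;U'). \tag{2}$$
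*The energy $\mathcal E_\zeta$ of any other nonincreasing kernel $\zeta\ge0$ satisfies*
$$\mathcal E_\zeta(f)\le C\,\mathcal E(f)\sum_{j\ge0}(j+1)^{d+2}\zeta(j). \tag{3}$$

**Proof:** By the quotient rule and Cauchy–Schwarz, the first term in (2) is at most $C$ times the second. Since $\eta(2r_1)>0$, Jensen's inequality bounds the second by $C\sigma^{-d}\mathcal E(f;B(x,r_1\sigma))$. Integration over $x$ gives (2).

For (3), it suffices to bound the energy of the indicator of $[0,j+1]$ by $C(j+1)^{d+2}\mathcal E(f)$. Pass from $f(y)$ to $f(y')$ through $If(x)$ and $If(x')$, and average over $x\in B(y,r_1\sigma)$ and $x'\in B(y',r_1\sigma)$. Then apply (2) and the standard inequality $\iint_{|x-x'|\le r}(g(x)-g(x'))^2\le Cr^{d+2}\int|\nabla g|^2$. ∎

We write $f_n\to u$ when $\mathcal E(f_n)$ is bounded and $If_n\to u$ in $L^2(\mathcal M)$. By (2) and Rellich's theorem, a sequence with bounded energy and bounded $L^2(\nu)$ norm has a convergent subsequence. It also follows from (2) that, if $f_n\to u$ and $g$ is continuous,
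$$\limsup_n\int(f_n-g)^2d\nu\le C\int(u-g)^2dx. \tag{4}$$

## 3 ALGORITHM

### 3.1 GREEDY QUANTIZATION

Figure 1 shows the learner. It is the algorithm of Valko et al. at a fixed radius, with each example assigned to its nearest centroid. This quantizer is a form of the leader algorithm (Hartigan, 1975). Section 4.5 explains how to enforce a budget of $k$ centroids.

> **Inputs:** an example $\mathbf x_t$, the centroids, and their multiplicities
>
> **Algorithm:**
> 1. If some centroid is closer than $R$ to $\mathbf x_t$, let $\mathbf c$ be the nearest one and increase $v_{\mathbf c}$ by 1.
> 2. Otherwise, open the centroid $\mathbf c=\mathbf x_t$ with $v_{\mathbf c}=1$.
> 3. Compute the quantized HS.
>
> **Output:** its value at $\mathbf c$

Figure 1: One step of the greedy quantized learner.

### 3.2 RANDOM PARKING

Let $\Pi$ be a unit Poisson process on $\mathbb R^d\times(0,\infty)$, whose last coordinate is time. Accept a point if no earlier accepted point lies at spatial distance less than $\kappa$. The accepted positions form the random parking set $X$ (Penrose, 2001).

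This rule is well defined. Consider chains of $j$ points that start in $B_r$ before time $T$, go backward in time, and take steps of length at most $\kappa$. Their expected number is $|B_r||B_\kappa|^{j-1}T^j/j!$, which tends to zero. So each decision depends on finitely many points.

Let $\xi_\kappa$ be the measure that gives each point of $X$ the volume of its Voronoi cell. It is an equivariant function of $\Pi$. Hence it is ergodic under translations, and its law is invariant under isometries.

For $x\in\mathcal M$ and $y$ near $x$, let $\pi_x(y)$ be the orthogonal projection of $(y-x)/\sigma$ onto $T_x\mathcal M\cong\mathbb R^d$. The *blow-up* of $\nu$ at $x$ is $\nu^x=\sigma^{-d}(\pi_x)_*\nu$. On bounded sets of blow-up coordinates, rescaled distances and volumes are distorted by a factor $1+o(1)$. Blow-ups carry the vague topology.

**Proposition 1.** *Let $\rho$ be continuous at $x$. For the learner in Figure 1, the image of the centroids under $\pi_x$ converges in law to $X$, and the blow-up of $\nu^{\rm q}$ converges in law to $\rho(x)\xi_\kappa$. The blow-up of $\nu^{\rm o}$ converges in probability to $\rho(x)\,dz$.*

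**Proof:** The last claim follows from Chebyshev's inequality, since $n\sigma^d\to\infty$.

Give the example $\mathbf x_t$ the local time $t\rho(x)\sigma^d$. By the Poisson limit theorem, the points $(\pi_x(\mathbf x_t),\,t\rho(x)\sigma^d)$, $t\le n$, converge in law to $\Pi$. By Skorokhod's theorem, we may assume that this convergence and that of the blow-up of $\nu^{\rm o}$ hold almost surely.

No two points of $\Pi$ have equal times or lie at distance exactly $\kappa$. Each decision depends on finitely many points. So in any bounded window of space and time, the algorithm makes the same decisions as the parking rule for large $n$.

It remains to exclude centroids that open late. The positions of $\Pi$ are dense, so $\operatorname{dist}(z,X)\le\kappa$ for all $z$. Thus each Voronoi cell is a polytope inside a closed ball of radius $\kappa$. If $\operatorname{dist}(z,X)=\kappa$, then $z$ is a vertex of a cell, and some $d+1$ affinely independent positions of $\Pi$ have circumradius exactly $\kappa$. This has probability zero.

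By compactness, any bounded window is therefore covered by finitely many balls centered in $X$ with radii strictly below $\kappa$. Their centers arrive by some finite local time $T$. For large $n$, the corresponding centroids cover the window too, and none opens there after time $T$. So the centroids converge to $X$.

Only boundedly many examples fall in the window before time $T$. Away from its boundary, every later example goes to the nearest of the final centroids. Since the window is arbitrary, the convergence of $\nu^{\rm o}$ shows that $v_{\mathbf c}/(n\sigma^d)$ tends to $\rho(x)$ times the volume of the corresponding Voronoi cell. ∎

## 4 THEORETICAL ANALYSIS

Let $\ell^{\rm o}_i[t]$ and $\ell^{\rm q}_i[t]$ be the values that the full and the quantized HS assign to $\mathbf x_i$ after $t$ examples. Define
$$\operatorname{err}_n=\mathbb E\,\frac1n\sum_{i=1}^n\big(\ell^{\rm q}_i[n]-\ell^{\rm o}_i[n]\big)^2.$$
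Our main result follows. Its proof occupies Sections 4.1–4.3.

**Proposition 2.** *Let $a_0=\int_{\mathbb R^d}\eta(|z|)z_1^2\,dz$. There is a constant $a_\kappa>0$, depending only on $d$, $\eta$, and $\kappa$, with the following property. If the full HS uses the regularizer $\gamma$ and the learner in Figure 1 uses $\gamma a_\kappa/a_0$, then $\operatorname{err}_n\to0$. For $\gamma=0$ no calibration is needed, and the online predictions also satisfy*
$$\mathbb E\,\frac1n\sum_{t=1}^n\big(\ell^{\rm q}_t[t]-\ell^{\rm o}_t[t]\big)^2\to0. \tag{5}$$

### 4.1 BOUNDING THE ENERGY IN FLAT SPACE

This subsection adapts the classical regularized corrector (Papanicolaou & Varadhan, 1981) to our energies.

A *medium* is a regular random measure $\xi$ on $\mathbb R^d$ that is ergodic under translations and whose law is invariant under isometries. We also require that, almost surely, $\eta$ is continuous at $|x-y|$ for $\xi\otimes\xi$-almost all pairs $x\ne y$. Lebesgue measure, $\xi_\kappa$, and the counting measure of $X$ are media.

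Assume first that $\eta$ vanishes beyond some $K\ge2r_1$. A random function is *stationary* if its value at $x$ is a fixed measurable function of $\xi$ as seen from $x$. For such a function, let $\langle F\rangle=\mathbb E\int_{[0,1]^d}F\,d\xi$. Write $\delta h=h(y)-h(x)$ and
$$e_h(x)=\int\eta(|y-x|)(\delta h)^2d\xi(y),\qquad j_h(x)=\int\eta(|y-x|)\,\delta h\,(y-x)\,d\xi(y).$$
For a unit vector $p$, the *conductivity* of the medium is
$$a=a(\xi)=\inf\{\langle e_h\rangle:\ h(x)=p\cdot x+\phi(x),\ \phi\text{ bounded and stationary}\}.$$
By isotropy it does not depend on $p$. Taking $\phi=0$ gives $a\le C$. Applying (2) on large balls gives $a\ge c$, because $Ih-p\cdot x$ is bounded.

**Lemma 2.** *Fix $\varepsilon>0$ and let $\omega=|B_\Lambda|$. With probability tending to one as $\Lambda\to\infty$:*

*(a) For every unit $p$, some $\phi$ with $|\phi|\le\Lambda$ vanishes outside $B_\Lambda$ and satisfies $\mathcal E(p\cdot x+\phi;B_{\Lambda+3K})\le(a+\varepsilon)\omega$.*

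*(b) Every $f\in L^2(\xi)$ satisfies $\mathcal E(f;B_{\Lambda+K})\ge(a-\varepsilon)\,\omega\,\big|\omega^{-1}\int_{B_\Lambda}\nabla If\big|^2$.*

**Proof:** For $\mu>0$, consider the equation
$$\mu\phi_\mu(x)=2\int\eta(|y-x|)\,\delta h_\mu\,d\xi(y),\qquad h_\mu=p\cdot x+\phi_\mu. \tag{6}$$
Solving for $\phi_\mu(x)$ gives a contraction in the supremum norm. So there is a unique bounded solution, which is stationary and linear in $p$.

By stationarity, $x$ and $y$ may be exchanged inside $\langle\int\cdot\,d\xi(y)\rangle$. Hence (6) says that $\phi_\mu$ minimizes $\langle e_h+\mu\phi^2\rangle$. The minimum is $a_\mu|p|^2$, where $a_\mu\downarrow a$ as $\mu\downarrow0$. Differentiating it in $p$ gives $\langle j_{h_\mu}\rangle=a_\mu p$. For unit $p$ and $\mu'\le\mu$,
$$\mu\langle\phi_\mu^2\rangle\le a_\mu-a,\qquad\langle e_{h_\mu-h_{\mu'}}\rangle\le a_\mu-a. \tag{7}$$
The second bound comes from using $\phi_\mu$ as a competitor at $\mu'$.

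For (a), fix $\mu$ with $a_\mu<a+\varepsilon$ and take $\phi=\phi_\mu\mathbf 1_{B_\Lambda}$. The boundary layer contributes $O(\Lambda^{d-1})$, and the ergodic theorem handles the rest. Linearity makes this uniform in $p$.

For (b), take $\mu=\Lambda^{-2}$ and $h=h_\mu$. By (7), we can approximate $h$ in energy by a corrector with a fixed parameter, to which the ergodic theorem applies. Since $|j_h|^2\le Ce_h$, this gives, for cubes $Q$ of side $S$,
$$\frac1\omega\int_{B_\Lambda}e_h\,d\xi\to a\ \text{ in probability},\qquad\lim_{S\to\infty}\limsup_{\Lambda\to\infty}\mathbb E\Big|\frac1{|Q|}\int_Qj_h\,d\xi-ap\Big|^2=0. \tag{8}$$

Let $g=If$. We may assume that $p=\omega^{-1}\int_{B_\Lambda}\nabla g$ is a unit vector, that $g$ has mean zero on $B_\Lambda$, and that $\mathcal E(f;B_{\Lambda+K})\le a\omega$. Then (2) and the Poincaré inequality give
$$\int_{B_\Lambda}|\nabla g|^2\le C\omega,\qquad\int_{B_\Lambda}g^2+\int_{B_{\Lambda-r_1}}f^2d\xi\le C\Lambda^2\omega.$$
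Fix $\chi_0\in C_c^\infty(B_1)$ with values in $[0,1]$, equal to 1 on all but a fraction $\beta$ of $B_1$. Let $\chi(x)=\chi_0(x/\Lambda)$. Below, $\iint$ is taken against $\eta\,d\xi\,d\xi$. The error terms hold in probability and are uniform in $f$, because $h$ is linear in $p$.

Test (6) against $\chi f$. By (7),
$$\iint\delta h\,\delta(\chi f)=-\mu\int\phi_\mu\chi f\,d\xi=o(\omega).$$
Since $\delta(\chi f)=\chi(y)\delta f+f(x)\delta\chi$ and $|\nabla^2\chi|=O(\Lambda^{-2})$, we get
$$\iint\chi(y)\,\delta h\,\delta f=-\int f\,\nabla\chi\cdot j_h\,d\xi+o(\omega). \tag{9}$$

Tile space by cubes $Q$ of side $S$. Let $F_Q$ be the mean of $g$ on $Q$ times the value of $\nabla\chi$ at its center. Then $\sum_Q|Q||F_Q|^2\le C_{\chi_0}\omega$. By (2) and the Poincaré inequality on enlarged cubes,
$$\sum_Q\Big(\int_Q|f\nabla\chi-F_Q|^2d\xi+\int_Q|g\nabla\chi-F_Q|^2dx\Big)\le C_{S,\chi_0}\,\omega/\Lambda^2.$$
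In (9), replace $f\nabla\chi$ by $F_Q$, then $\int_Qj_h\,d\xi$ by $a|Q|p$, and then $F_Q$ by $g\nabla\chi$. By Cauchy–Schwarz and (8), letting $\Lambda$ and then $S$ grow, the total error is $o(\omega)$. Integration by parts now gives
$$\iint\chi(y)\,\delta h\,\delta f=a\int\chi\,p\cdot\nabla g+o(\omega)\ge\big(a-C\sqrt\beta-o(1)\big)\omega.$$
Finally, $(\delta f)^2\ge\chi(y)\big(2\,\delta h\,\delta f-(\delta h)^2\big)$. Together with (8), this yields $\mathcal E(f;B_{\Lambda+K})\ge(a-C\sqrt\beta-o(1))\omega$. Choosing $\beta$ small proves (b). ∎

For a general kernel, let $\eta_K=(\eta-\eta(K))_+$, and define $a(\xi)$ as the increasing limit of the conductivities for $\eta_K$. We have
$$a(t\xi)=t^2a(\xi),\qquad a(\xi)\le\langle e_{p\cdot x}\rangle. \tag{10}$$
The inequality is an equality if $\xi$ is symmetric about each point of its support, because then $\phi_\mu=0$ on the support. In particular, Lebesgue measure has conductivity $a_0$. We set $a_\kappa=a(\xi_\kappa)$.

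### 4.2 BOUNDING THE ENERGY ON THE MANIFOLD

We next show that the blow-ups determine the limiting energy.

**Proposition 3.** *Let $\nu_n$ be random finitely supported measures that are regular with probability tending to one. Suppose that for almost every $x$, the blow-up $\nu_n^x$ converges in law to a medium $\xi_x$, and that $A(x)=a(\xi_x)$ is measurable. Then every subsequence has a further subsequence along which, almost surely:*

*(i) If $f_n\to u$, then $\liminf\mathcal E(f_n)\ge\int A|\nabla u|^2$.*

*(ii) For every smooth $u$ there are $f_n$ with $\|f_n-u\|_\infty\to0$ and $\mathcal E(f_n)\to\int A|\nabla u|^2$. Moreover, $f_n=u$ outside an $o(1)$-neighborhood of the support of $\nabla u$.*

**Proof:** By (3), the energy for $\eta_K$ lies between $(1-o_K(1))\mathcal E$ and $\mathcal E$, uniformly in $n$. A diagonal argument thus reduces the claim to kernels that vanish beyond $K$.

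Let $\omega=|B_\Lambda|\sigma^d$, $U_x=B(x,(\Lambda+2K)\sigma)$, and $G_f(x)=\omega^{-1}\int_{B(x,\Lambda\sigma)}\nabla If\in\mathbb R^b$. Call $x$ *good* if both of the following hold:

- (a′) For every unit $p\in T_x\mathcal M$, some $\phi$ with $|\phi|\le\Lambda\sigma$ vanishes outside $B(x,\Lambda\sigma)$ and satisfies $\mathcal E(p\cdot y+\phi;U_x)\le(A(x)+2\varepsilon)\omega$.
- (b′) Every $f$ satisfies $\mathcal E(f;U_x)\ge(A(x)-2\varepsilon)\,\omega\,|G_f(x)|^2$.

*Most points are good.* Fix $x$, $\Lambda$, and $\varepsilon$. By Skorokhod's theorem, assume that $\nu_n^x\to\xi_x$ almost surely. We claim that if $\xi_x$ satisfies (a) and (b), then $x$ is good for large $n$. In passing to the limit, we may squeeze $\eta$ between continuous kernels, by the last requirement on a medium.

For (a′), approximate the function in (a) in $L^2(\xi_x)$ by one in $C_c(B_\Lambda)$ with the same bound. Vague convergence then transfers the energy estimate. A finite net of vectors $p$ suffices.

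Suppose that (b′) fails for a sequence $f_n$, normalized so that $|G_{f_n}(x)|=1$. Pass to blow-up coordinates and divide $f_n$ by $\sigma$. After we subtract constants, (2) and the Poincaré inequality bound $f_n$ in $L^2(\nu_n^x)$ on compact subsets of $B_{\Lambda+K}$, with a common bound. Along a subsequence, $f_n\nu_n^x\to f\xi_x$ vaguely on this ball, with $f\in L^2(\xi_x)$.

The interpolants then converge uniformly on $B_\Lambda$, so their mean gradients converge. The energy is lower semicontinuous under this convergence, since it is the supremum of $\iint(2J\,\delta f-J^2)$ over continuous, compactly supported $J(x,y)$. So $f$ violates (b), and the claim follows.

By Lemma 2 and dominated convergence, the expected volume of bad points tends to zero as $n\to\infty$ and then $\Lambda\to\infty$. We can therefore let $\varepsilon\to0$ and $\Lambda\to\infty$ so slowly that $\Lambda\sigma\to0$ and the bad volume tends to zero in probability. Pass to a subsequence on which it does so almost surely and $\nu_n$ is eventually regular.

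*Lower bound.* A given pair of points lies in $U_x$ for a set of $x$ of volume at most $(1+o(1))\omega$. Integrating (b′) gives
$$(1+o(1))\,\mathcal E(f_n)\ge\int_{\rm good}(A-2\varepsilon)\,|G_{f_n}|^2dx.$$
By (2), $\nabla If_n$ converges weakly in $L^2$ to $\nabla u$, and so do its local averages $G_{f_n}$. The weights $(A-2\varepsilon)\mathbf 1_{\rm good}$ are bounded and tend to $A$ in measure. Weak lower semicontinuity gives (i).

*Upper bound.* At a good $x$ with $\nabla u(x)\ne0$, take the function in (a′) for the direction of $\nabla u(x)$, and multiply it by $|\nabla u(x)|$. Call the result $\phi_x$, and set $\phi_x=0$ at all other $x$. Choosing the energy minimizer of least norm makes $\phi_x$ measurable in $x$.

On $U_x$, the function $u(y)-\nabla u(x)\cdot y$ has Lipschitz constant $O(\Lambda\sigma)$. Thus $\mathcal E(u+\phi_x;U_x)/\omega$ is at most $A(x)|\nabla u(x)|^2+o(1)$ at good points, and is bounded at bad ones. Define
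$$f_n=u+\frac1{\bar\omega}\int\phi_x\,dx,\qquad\bar\omega=\max_y\operatorname{vol}B(y,(\Lambda+K)\sigma)=(1+o(1))\omega.$$
Then $\|f_n-u\|_\infty=O(\Lambda\sigma)$.

If $|y-y'|\le K\sigma$, only $x\in B(y,(\Lambda+K)\sigma)$ contribute to $f_n(y)-f_n(y')$, and for these $x$ both points lie in $U_x$. So this difference is a convex combination of the differences of $u+\phi_x$ and, with weight $o(1)$, that of $u$. By Jensen's inequality,
$$\mathcal E(f_n)\le\frac1{\bar\omega}\int\mathcal E(u+\phi_x;U_x)\,dx+o(1)\le\int A|\nabla u|^2+o(1).$$
Together with (i), this proves (ii). ∎

### 4.3 BOUNDING THE ERROR OF GREEDY QUANTIZATION

Call $u\in H^1(\mathcal M)$ *admissible* if $u=\pm1$ on $\Omega_\pm$. Let $u_{A,\gamma}$ be the unique admissible minimizer of $\int(A|\nabla u|^2+\gamma\rho u^2)$. It is continuous, by the De Giorgi–Nash–Moser theorem.

**Lemma 3.** *In the setting of Proposition 3, suppose that $\nu_n$ are probability measures converging weakly to $\rho\,dx$ in probability. Then the solutions $f_n$ of (1) satisfy $\mathbb E\int(f_n-u_{A,\gamma})^2d\nu_n\to0$.*

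**Proof:** Work along a subsequence on which (i), (ii), and the weak convergence hold almost surely. Comparison with a fixed smooth function bounds $\mathcal E(f_n)$. Any limit point $u$ of $f_n$ is admissible, and (4) gives $\int f_n^2d\nu_n\to\int\rho u^2$.

By (i), (ii), and the optimality of $f_n$, the objective of $u$ is at most that of any smooth function equal to $\pm1$ near $\overline\Omega_\pm$. Such functions are dense among the admissible ones, so $u=u_{A,\gamma}$. Now apply (4) and bounded convergence. ∎

**Proof of Proposition 2:** By Proposition 1 and (10), the full graph has $A=a_0\rho^2$ and the quantized graph has $A=a_\kappa\rho^2$. With the stated regularizers, the two limiting objectives are proportional. They share a minimizer $u$, which is uniformly continuous, so Lemma 3 gives $\operatorname{err}_n\to0$.

For (5), fix $\varepsilon>0$ and ignore the first $\varepsilon n$ steps. Lemma 3 applies along every sequence of times $t\in[\varepsilon n,n]$, and hence uniformly over them. By exchangeability, $\mathbb E(\ell^{\rm o}_t[t]-u(\mathbf x_t))^2\to0$.

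Call a centroid *heavy* if its current multiplicity is at least $\varepsilon n\sigma^d$. There are $O(\sigma^{-d})$ centroids, so all but $O(\varepsilon n)$ examples join a heavy one. Given the past, $\mathbf x_t$ joins a given heavy centroid $\mathbf c$ with probability at most $C\sigma^d\le Cv_{\mathbf c}/(\varepsilon n)$. By Lemma 3, on these steps the HS at $\mathbf c$ *before* the update approaches $u(\mathbf c)$ in mean square.

It remains to bound the effect of the update on an unlabeled $\mathbf c$ that is connected to a label. Let $\Gamma$ be the Green function of $L^{\rm q}$, grounded at the labeled vertices. Then
$$\frac{\partial\ell_{\mathbf c}}{\partial\log v_{\mathbf c}}=-\sum_jW^{\rm q}_{\mathbf cj}(\Gamma_{\mathbf{cc}}-\Gamma_{\mathbf cj})(\ell_{\mathbf c}-\ell_j).$$
The numbers $W^{\rm q}_{\mathbf cj}(\Gamma_{\mathbf{cc}}-\Gamma_{\mathbf cj})$ are the currents leaving a unit source at $\mathbf c$. They are nonnegative and sum to one. So the update changes $\ell_{\mathbf c}$ by at most $2/v_{\mathbf c}=o(1)$. Letting $\varepsilon\to0$ proves (5). ∎

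If we discard the multiplicities, the density disappears from the limit.

**Proposition 4.** *Join two centroids of Figure 1 by an unweighted edge if they are closer than $3R$. This graph has bounded degree. For each $j$, the $j$-th eigenvalue $\lambda_j$ of its Laplacian satisfies $R^{-2}\lambda_j\to c_d\,\lambda_j(\mathcal M)$ in probability. Here $\lambda_j(\mathcal M)$ is the $j$-th Laplace–Beltrami eigenvalue, and $c_d>0$ depends only on $d$.*

**Proof:** The degrees are bounded because the centroids are $R$-separated. Take $\sigma=R$, $\eta=\mathbf 1_{[0,3)}$, and $\nu=R^d\sum_{\mathbf c}\delta_{\mathbf c}$. This measure is regular with probability tending to one.

By Proposition 1, the blow-ups converge to the counting measure of $X$. Let $a$ be its conductivity and $\vartheta$ its intensity. Averaging $\nu$ over balls of radius $\Lambda R$ and using the ergodic theorem shows that $\nu\to\vartheta\,dx$ weakly in probability.

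The quotient $\mathcal E(f)/\int f^2d\nu$ is $2R^{-2}$ times the Rayleigh quotient of the graph. We apply the min–max principle with $c_d=a/(2\vartheta)$. Compactness, (4), and (i) give the lower bound. By the parallelogram law and (i), linear combinations of the sequences in (ii) also attain their limiting energies, which gives the upper bound. ∎

### 4.4 BOUNDING THE ERROR OF ANY QUANTIZER

The next bound allows the centroids and assignments to depend on the whole sample in any way.

**Proposition 5.** *Let $\eta$ be Gaussian, $\gamma=0$, and $\kappa\le1$. Suppose that each example $x$ is assigned a centroid $Tx\in\mathcal M$ with $|Tx-x|\le\kappa\sigma$. Then $\limsup\operatorname{err}_n\le C\kappa^4$, where $C$ depends only on $\mathcal M$, $\rho$, and $\Omega_\pm$.*

**Proof:** Take $r_0=2$ and $r_1=3$, so that no constant depends on $\kappa$. Let $\mathcal E^{\rm o}(\cdot,\cdot)$ and $\mathcal E^{\rm q}(\cdot,\cdot)$ be the two bilinear energies. Let $D(g,w)=a_0\int\rho^2\nabla g\cdot\nabla w$ and $\|w\|^2=D(w,w)$.

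For each monomial $P$ of degree at most three, Chebyshev's inequality gives, in probability,
$$\sigma^{-d}\!\int P\Big(\frac{y-x}\sigma\Big)\eta\Big(\frac{|y-x|}\sigma\Big)d\nu^{\rm o}(y)-\rho(x)\!\int_{T_x\mathcal M}\!P(z)\eta(|z|)\,dz\to0\quad\text{in }L^1(\nu^{\rm o}). \tag{11}$$
Pass to a subsequence on which regularity, weak convergence, (11), and Proposition 3 for $\nu^{\rm o}$ hold almost surely.

For examples $x,y$, put $\Delta_x=(Tx-x)/\sigma$, $z=(y-x)/\sigma$, and $z'=z+\Delta_y-\Delta_x$. For smooth $w$,
$$\big(w(Ty)-w(Tx)\big)/\sigma=\nabla w(x)\cdot z'+O\big(\sigma(1+|z|)^2\big).$$

*Two smooth functions.* Let $F_x(z)=\eta(|z|)(\nabla g(x)\cdot z)(\nabla w(x)\cdot z)$. Then $\mathcal E^{\rm q}(g,w)=\sigma^{-d}\iint F_x(z')\,d\nu^{\rm o}d\nu^{\rm o}+o(1)$, and
$$F_x(z')=F_x(z)+\nabla F_x(z)\cdot(\Delta_y-\Delta_x)+O\big(\kappa^2|\nabla g(x)||\nabla w(x)|e^{-|z|}\big).$$
By (11), the first term contributes $D(g,w)$. Since $\nabla F_x$ is odd, the term with $\Delta_x$ vanishes in the limit when we integrate over $y$ first. The same holds for $\Delta_y$, after we replace $F_x$ by $F_y$ at a cost $O(\sigma)$. Thus
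$$|\mathcal E^{\rm q}(g,w)-D(g,w)|\le C\kappa^2\|g\|\|w\|+o(1). \tag{12}$$

*One smooth function.* Let $\phi_n\to\varphi$ on the quantized graph. By (3), $\phi_n\circ T$ has bounded energy on the full graph, and the two interpolants differ by $O(\sigma)$ in $L^2$. So $\phi_n\circ T\to\varphi$.

By (11), $\mathcal E^{\rm o}(w)\to\|w\|^2$. Apply (i) to $w+t\,\phi_n\circ T$, and let $t\to0$ from both sides. This gives $\mathcal E^{\rm o}(\phi_n\circ T,w)\to D(\varphi,w)$. Moreover,
$$\Big|\eta(|z'|)\frac{w(Ty)-w(Tx)}\sigma-\eta(|z|)\frac{w(y)-w(x)}\sigma\Big|\le\big(C\kappa|\nabla w(x)|+o(1)\big)e^{-|z'|}.$$
Cauchy–Schwarz and (3) now yield
$$|\mathcal E^{\rm q}(\phi_n,w)-D(\varphi,w)|\le C\kappa\|w\|\,\mathcal E^{\rm q}(\phi_n)^{1/2}+o(1). \tag{13}$$

*The solutions.* Let $\tilde u$ be any limit point of the quantized solutions $f_n$. It is admissible, and $\|\tilde u\|\le C$. Choose a smooth $g$, equal to $\pm1$ near $\overline\Omega_\pm$, with $\|g-\tilde u\|\le\kappa^2$. Put $\phi_n=f_n-g$.

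Since $\phi_n$ vanishes on the labels, $\mathcal E^{\rm q}(f_n,\phi_n)=0$. By (13),
$$\mathcal E^{\rm q}(\phi_n)=-\mathcal E^{\rm q}(\phi_n,g)\le C\kappa^2+C\kappa\,\mathcal E^{\rm q}(\phi_n)^{1/2}+o(1).$$
Hence $\limsup\mathcal E^{\rm q}(\phi_n)\le C\kappa^2$.

If $w$ is smooth and vanishes near the labels, then $0=\mathcal E^{\rm q}(g,w)+\mathcal E^{\rm q}(\phi_n,w)$. So (12) and (13) give $|D(\tilde u,w)|\le C\kappa^2\|w\|$. By density we may take $w=\tilde u-u$, where $u$ is the limit of the full HS. Since $D(u,w)=0$, we get $\|\tilde u-u\|\le C\kappa^2$. The Poincaré inequality, (4), and Fatou's lemma complete the proof. ∎

### 4.5 DISCUSSION

Take the Gaussian kernel and $\gamma=0$. Since $\kappa$ is arbitrary in Proposition 2, $\varepsilon\sigma^{-d}$ centroids suffice for every $\varepsilon>0$. By a diagonal argument, even some $k=o(\sigma^{-d})$ suffices. Analyses that need $\kappa\to0$ require $k\sigma^d\to\infty$.

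A budget $k\ge c\sigma^{-d}$ can be enforced by the standard device of parallel radii (McCutchen & Khuller, 2008). For some $m>1$, run Figure 1 with radii $R,mR,m^2R,\dots$ up to the diameter. Drop each copy that exceeds $k$ centroids, and predict with the finest one left. By packing, the total memory is $O(k)$ and only boundedly many copies are ever used for prediction. So Proposition 2 still holds.

Valko et al. instead multiply $R$ by $m$ and repartition the *old centroids*. From a small initial radius, their distortion is $O(k^{-1/d})$. Proposition 5 therefore bounds the limiting error of their unmodified algorithm by $O((k\sigma^d)^{-4/d})$ when $k\sigma^d$ is fixed. We do not know whether this error is zero. A repartition occurs when the local clocks $t\rho(x)\sigma^d$ disagree, so it may leave a trace of $\rho$ in the arrangement.

## 5 COUNTEREXAMPLES

We now show that Proposition 2 can fail if we change either the order of the stream or the quantizer. Let $\mathcal M$ be the unit circle, $\eta$ Gaussian, and $\gamma=0$. Split the circle into halves $H_1$ and $H_2$ so that the interior of an unlabeled arc meets both. On this arc, $Au_{A,0}'$ is a nonzero constant. So the limit is wrong whenever $A/\rho^2$ takes different constant values on the two halves.

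### 5.1 REORDERING THE STREAM

**Proposition 6.** *Let $\rho$ be uniform. For every small $\kappa$, the examples can be reordered so that the learner in Figure 1 has $\liminf\operatorname{err}_n\ge c\kappa^4$, with $c$ independent of $\kappa$.*

**Proof:** Let $s=3\kappa/2\le1$ and $N=\lceil1/s\rceil$. Place equally spaced sites on the circle, with spacing $(1+o(1))s\sigma$, their number a multiple of $2N$. Rotate them uniformly at random. Represent each site by its nearest example, which is within $o(\sigma)$ with high probability. The *rank* of site $j$ is the distance from $j$ to $2N\mathbb Z$.

First present the representatives in $H_1$. Then, for each rank $0,\dots,N$ in turn, present the representatives of that rank in $H_2$, followed by all remaining examples of $H_2$ closer than $R$ to them. Present the rest last.

The centroids are exactly the representatives. In $H_1$, each gap is shared equally. In $H_2$, the endpoint of lower rank receives two thirds of it. Up to the factor $\rho$ and a uniform shift, the blow-ups on the two halves converge to the media
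$$\xi^{(1)}=s\sum_j\delta_{js},\qquad\xi^{(2)}=\xi^{(1)}+\frac\kappa2\sum_j(-1)^j\delta_{jNs}.$$
For a periodic medium with Fourier coefficients $\hat\xi(\theta)$, the inequality in (10) reads
$$a(\xi)\le a_0\sum_\theta|\hat\xi(\theta)|^2(1-\theta^2)e^{-\theta^2/2}.$$
Equality holds for $\xi^{(1)}$, whose frequencies are $2\pi\mathbb Z/s$. So $a(\xi^{(1)})=a_0(1-O(e^{-1/\kappa^2}))$.

The frequencies of $\xi^{(2)}$ are multiples of $\theta_1=\pi/(Ns)\in[\pi/2,\pi]$, so no term with $\theta\ne0$ is positive. Also, $\hat\xi^{(2)}(0)=1$ and $|\hat\xi^{(2)}(\theta_1)|=\kappa/(2Ns)\ge\kappa/4$. Hence $a(\xi^{(2)})\le a_0(1-c\kappa^2)$.

By Lemma 3, the full HS tends to a linear function on the unlabeled arc. The quantized HS tends to a piecewise linear function with the same endpoints, whose slopes differ by a factor of at least $1+c\kappa^2$. Their squared distance is at least $c\kappa^4$. ∎

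### 5.2 MINIMIZING THE DISTORTION

Now let $\rho$ be constant on each half and eight times larger on $H_1$. The $k$-means cost is asymptotically minimized by equally spaced centroids with density proportional to $\rho^{1/3}$ (Gray & Neuhoff, 1998). So take spacings $s\sigma$ on $H_1$ and $2s\sigma$ on $H_2$, with uniformly random phases, and assign each example to its nearest centroid.

By (10), $A/\rho^2$ equals $\alpha(s)$ on $H_1$ and $\alpha(2s)$ on $H_2$, where
$$\alpha(s)=\sum_{j\in\mathbb Z}j^2s^3e^{-j^2s^2/2}.$$
Each nonzero term decreases strictly for $s\ge\sqrt3$. Thus $\alpha(s)\ne\alpha(2s)$ for these $s$ and, by analyticity, for all but countably many $s>0$. For every such $s$, Lemma 3 shows that $\operatorname{err}_n$ has a positive limit. On the same data, the greedy learner is consistent with arbitrarily many times fewer centroids.

## 6 CONCLUSION

Greedy quantization of an i.i.d. stream preserves the HS even when it distorts the edge weights by constant factors. The reason is that its centroids have the same local law everywhere. Small distortion alone guarantees a mean squared error of order $(R/\sigma)^4$, and no better.

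Our results are asymptotic. It remains open to find rates of convergence, to determine how fast $R/\sigma$ may grow, and to decide whether repartitioning old centroids causes a bias.
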